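# Forward Sensors Rule Out False Traps in Gently Sloped Diffusive Odor Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An animal that steers by comparing two odor sensors might circle forever without approaching a source. We prove that this happens only for a null set of initial conditions, provided that the sensors point forward, the landscape is steady and subharmonic away from its sources, and its gradient there obeys an explicit bound. Steady diffusion produces subharmonic landscapes. No symmetry is assumed, and the sensors have finite length. The proof rests on an explicit volume that the flow expands. For any compactly supported source diffusing in the plane without decay, we find a sharp threshold: almost every trajectory comes within an explicit distance of the source if and only if the product of sensitivity, sensor separation and source strength exceeds one. For finitely many point sources without mirror symmetry, the mean search time is finite if and only if this product exceeds two. Corresponding thresholds hold for Braitenberg's vehicle 2b among several lamps. Examples show that rear sensors, saturating receptors and steep gradients can each create stable traps.

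## 1. Introduction

Flies, rats and moles all locate odors less well when one of their two olfactory inputs is removed [1, 4, 13]. The simplest account of this ability is tropotaxis, in which the animal turns toward the side with the stronger signal. The same rule drives Braitenberg's vehicles [2] and models of trail following by ants [3]. The basic question about the rule is whether it leads to a source.

Riman, Victor, Boie and Ermentrout [17] studied tropotaxis at constant speed with sensors of finite length. They reduced straight trails and radial landscapes to planar systems, and found that these become integrable for short sensors. With two Gaussian spots no such reduction is available, and their simulations show stable cycles and apparent chaos. So the rule can have complicated attractors. An attractor that stays away from every source would be a *false trap*.

Other analyses also use special fields or a limit of small size. Rañó treats vehicles near a point-like or parabolic stimulus [14]. Colvert and Kanso [5] use a conserved quantity to study a related steering law in a radial field. Reinhardt and Miskin [16] show that a vehicle of vanishing size follows light rays, and design fields that guide it. Harmonic potentials have long been used in path planning because they have no local extrema [6]. That argument applies to an agent that follows the gradient. It says nothing about the cycles of an animal that can only turn, and we will see that harmonic landscapes can have stable cycles. We know of no earlier guarantee for this model with finite sensors and arbitrarily placed sources.

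This paper gives such a guarantee. It assumes that the sensors lie ahead of the body and that the gradient satisfies the bound (2.3) outside the target. We first construct a volume on the three-dimensional state space and compute its rate of change exactly (Theorem 3.1). Where the landscape is subharmonic, this rate is at least a multiple of the squared curvature of the path. It follows that almost every trajectory either reaches the target or leaves for infinity, and that long stays in a bounded region are exponentially rare (Theorem 4.1). For landscapes with a logarithmic tail, we then determine exactly when the search succeeds almost surely (Theorem 5.1 and Corollary 5.2). Last, we show that none of the three hypotheses can simply be dropped.

The passage from an expanding density to almost sure behavior is due to Rantzer [15]. For harmonic landscapes, the second-order term of the steering law resembles the thermostats defined by holomorphic quadratic differentials, whose volume change on closed surfaces is studied in [7, 11]. That resemblance suggested looking for a sign. The new ingredient here is the density itself.

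## 2. The Model

The animal has position $z=(x,y)$, heading $\theta$ and unit speed. As in [17], its sensors have length $l$ and make angles $\pm\phi$ with the heading. Put

$$T=(\cos\theta,\sin\theta),\quad N=(-\sin\theta,\cos\theta),\quad a=l\cos\phi,\quad b=l\sin\phi .$$

Except in Section 6.1, we assume $0<\phi<\pi/2$, so that $a>0$. The points

$$P_s=z+aT+sN,\qquad -b\le s\le b,$$

form the *sensor segment*. Its ends are the sensors and its midpoint is $M=P_0$. In a landscape $C$, the equations are

$$\dot z=T,\qquad \dot\theta=\kappa:=H(\lambda),\qquad \lambda=\beta\,[C(P_b)-C(P_{-b})]. \tag{2.1}$$

Here $\beta>0$ is the sensitivity and $\kappa$ is the curvature of the path. We allow any $C^1$ function $H$ such that, for some length $\nu\ge0$,

$$H(0)=0,\qquad 0\le 1-H'(\lambda)\le\min(1,\nu^2\lambda^2). \tag{2.2}$$

Then $|\kappa|\le|\lambda|$ and $|\kappa-\lambda|\le\nu^2|\lambda|^3/3$. The model of [17] is the case $H(\lambda)=\lambda$, $\nu=0$.

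The freedom in $H$ lets us include Braitenberg's vehicle 2b. Its wheels are at $z\pm\nu N$, and each turns at a speed proportional to the intensity $I$ at the opposite sensor. Its path has curvature

$$\kappa=\frac1\nu\,\frac{I(P_b)-I(P_{-b})}{I(P_b)+I(P_{-b})}.$$

With $t$ measuring path length, this is (2.1) for $C=\log I$, $\beta=1/(2\nu)$ and $H(\lambda)=\nu^{-1}\tanh\nu\lambda$. A turning response to this kind of relative difference has also been measured in ants [12].

Our condition on the gradient is that, for a fixed $\varepsilon\in(0,1)$,

$$2\beta\,(l^2+\nu^2)\,|\nabla C|\le\varepsilon\cos\phi . \tag{2.3}$$

For $\nu=0$ and $\phi=\pi/4$, this says that a uniform gradient of the same size cannot produce a turning radius below $2l/\varepsilon$.

We call an open set $\Omega\subset\mathbb R^2$ a *free region* if $C\in C^2(\Omega)$, $C$ is bounded on bounded subsets of $\Omega$, and both (2.3) and

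$$\Delta C\ge0$$

hold in $\Omega$. A steadily diffusing odor satisfies this inequality away from its sources, whatever its rate of decay or absorption. The complement of $\Omega$ is the *target*.

Let $\widehat\Omega$ be the open set of states $q=(z,\theta)$ whose sensor segment lies in $\Omega$. We write $\Phi_t$ for the flow, and $\tau(q)$ and $\tau_-(q)$ for the forward and backward exit times from $\widehat\Omega$. The vector field is bounded on $\widehat\Omega$, so $\tau$ is the first time the sensor segment touches the target. "Almost every" refers to the measure $dx\,dy\,d\theta$.

## 3. Smooth Landscapes

The divergence of (2.1) has no sign. Roughly, volume contracts while the animal climbs and expands while it descends. We remove this effect by changing the volume.

### 3.1. The volume balance

Split the landscape along the sensor segment into its odd and even parts:

$$u(s)=\beta[C(P_s)-C(P_{-s})],\qquad U(s)=\beta[C(P_s)+C(P_{-s})].$$

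Thus $\lambda=u(b)$. Let $D=T\cdot\nabla_z$, put $v=Du$ and $V=DU$, and let a prime denote $\partial_s$. Define

$$w=bU(b)+a\int_0^bV\,ds-\frac{a^2-b^2}{2}\lambda^2+2ab\int_0^buv\,ds,\qquad d\mu=e^w\,dx\,dy\,d\theta . \tag{3.1}$$

The divergence of (2.1) with respect to $\mu$ is the continuous function

$$g=H'(\lambda)\lambda_\theta+Dw+\kappa w_\theta .$$

By Liouville's formula, wherever the flow is defined,

$$\mu(\Phi_tZ)=\int_Z\exp\Big(\int_0^tg(\Phi_{t'}q)\,dt'\Big)\,d\mu(q). \tag{3.2}$$

We measure the left–right asymmetry of the landscape by

$$\mathcal E=b\int_0^b(u'^2+v^2)\,ds .$$

Since $u(0)=0$, the Cauchy–Schwarz inequality gives $\mathcal E\ge\lambda^2\ge\kappa^2$.

**Theorem 3.1.** *Suppose $C$ is $C^2$ near the sensor segment and satisfies (2.3) on it. Then $|w-2\beta b\,C(M)|\le\varepsilon$, and*

$$g=a\beta\int_{-b}^bW(s)\,\Delta C(P_s)\,ds+2a\mathcal E+\mathcal R, \tag{3.3}$$

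*where $W(s)=(1+2bu(s))(1-s\kappa)$ and*

$$(1-\varepsilon)^2\le W\le(1+\varepsilon)^2,\qquad |\mathcal R|\le2a\varepsilon\,\mathcal E .$$

*In particular, in a free region,*

$$g\ge2a(1-\varepsilon)\,\mathcal E\ge2a(1-\varepsilon)\,\kappa^2 . \tag{3.4}$$

*Proof.* Put $\delta(s)=\beta\Delta C(P_s)$ and $\delta_\pm(s)=\delta(s)\pm\delta(-s)$. Writing the Laplacian in the frame $(T,N)$ gives

$$Dv=\delta_--u'',\qquad DV=\delta_+-U''. \tag{3.5}$$

Since $\partial_\theta P_s=aN-sT$ and $\partial_\theta T=N$, we also have

$$\begin{aligned}
u_\theta&=aU'-sV,& v_\theta&=aV'+(sU')'-s\delta_+,\\
U_\theta&=au'-sv,& V_\theta&=av'+(su')'-s\delta_- .
\end{aligned} \tag{3.6}$$

Note that $u(0)=v(0)=U'(0)=0$.

We first apply $D$ to (3.1). Using (3.5) and integrating $uu''$ by parts,

$$\begin{aligned}
Dw={}&bV(b)-aU'(b)+a\int_0^b\delta_+\,ds-(a^2-b^2)\lambda v(b)\\
&+2ab\Big[\int_0^b(v^2+u'^2+u\delta_-)\,ds-\lambda u'(b)\Big].
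\end{aligned}$$

The first two terms cancel $\lambda_\theta=aU'(b)-bV(b)$. Setting

$$Q_1=2ab\,u'(b)+(a^2-b^2)\,v(b),$$

and using that $u$ is odd, we obtain

$$\lambda_\theta+Dw=a\int_{-b}^b(1+2bu)\,\delta\,ds+2a\mathcal E-\lambda Q_1 . \tag{3.7}$$

Next we differentiate in $\theta$. By (3.6), the first two terms of (3.1) contribute $Q_1-a\int_0^bs\delta_-\,ds$. The third contributes $-(a^2-b^2)\lambda\,[aU'(b)-bV(b)]$. For the fourth, an integration by parts gives

$$\begin{aligned}
\partial_\theta\int_0^buv\,ds={}&\int_0^b\big[v(aU'-sV)-u'(aV+sU')\big]ds\\
&+\lambda\,[aV(b)+bU'(b)]-\int_0^bsu\,\delta_+\,ds .
\end{aligned}$$

Hence

$$w_\theta=Q_1+Q_2-a\int_{-b}^bs\,(1+2bu)\,\delta\,ds, \tag{3.8}$$

where

$$\begin{aligned}
Q_2={}&\lambda\big[(3a^2b-b^3)V(b)-(a^3-3ab^2)U'(b)\big]\\
&+2ab\int_0^b\big[v(aU'-sV)-u'(aV+sU')\big]ds .
\end{aligned}$$

Equations (3.7) and (3.8) give (3.3), with

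$$\mathcal R=\kappa Q_2+(\kappa-\lambda)Q_1+(H'(\lambda)-1)\lambda_\theta .$$

So far we have not used (2.3).

For the estimates, put $\Gamma=\varepsilon\cos\phi/(l^2+\nu^2)$, so that $bl\Gamma\le\varepsilon/2$. Each of $(u',v)$ and $(U',V)$ is a sum of two vectors of lengths $\beta|\nabla C(P_{\pm s})|$. Both therefore have length at most $\Gamma$. It follows that

$$|u(s)|\le|s|\Gamma,\qquad |\lambda_\theta|\le l\Gamma,\qquad |Q_1|\le l^2\Gamma .$$

We also have

$$(3a^2b-b^3)^2+(a^3-3ab^2)^2=l^6,\qquad (aU'-sV)^2+(aV+sU')^2\le l^2\Gamma^2 .$$

By Cauchy–Schwarz, $|Q_2|\le(l^3+2abl)\Gamma\sqrt{\mathcal E}\le2l^3\Gamma\sqrt{\mathcal E}$. Since $l|\lambda|\le1/2$, condition (2.2) now gives

$$|\mathcal R|\le l\Gamma\Big(2l^2+\frac{\nu^2}{6}+\nu^2\Big)\mathcal E\le2a\varepsilon\,\mathcal E .$$

Both $|2bu|$ and $|s\kappa|$ are at most $\varepsilon$, which bounds $W$.

Finally, the first two terms of (3.1) equal $2\beta b\,C(M)+\int_0^b(bU'+aV)\,ds$, and this integral is at most $bl\Gamma$ in size. Each of the other two terms is at most $(bl\Gamma)^2/2$ in size. The three bounds add up to less than $\varepsilon$. ∎

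A path can remain in a disc only by turning. Take the center of the disc as origin, and suppose $|z|\le R$ during $[0,t]$. Integrating $\frac{d}{dt}(z\cdot T)=1+\kappa\,z\cdot N$ gives $R\int_0^t|\kappa|\ge t-2R$. By Cauchy–Schwarz,

$$\int_0^t\kappa^2\,dt'\ge\frac{t-4R}{R^2}. \tag{3.9}$$

### 3.2. Gaussian spots and trails

For an animal moving along the center of the trail $C=e^{-x^2}$, we have $u=v=0$, and (3.3) reduces to

$$g=-2\beta l^2\sin(2\phi)\,e^{-b^2}.$$

This is the trace computed in [17, Section 3]. The trail attracts because $\Delta C$ is negative on average between the sensors. The next result shows that, under (2.3), every bounded attractor needs such a region. We write $(\Delta C)_-=\max(-\Delta C,0)$.

**Corollary 3.2.** *Suppose $C\in C^2(\mathbb R^2)$ satisfies (2.3) everywhere. For almost every initial state, if the forward path lies in a disc of radius $R$, then*

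$$\liminf_{t\to\infty}\frac\beta t\int_0^t\!\int_{-b}^b(\Delta C)_-(P_s)\,ds\,dt'\ \ge\ \frac{2(1-\varepsilon)}{(1+\varepsilon)^2R^2}.$$

*Proof.* Fix $L,\eta>0$. By (3.2), the states with $|z(n)|\le L$ and $\int_0^ng\ge\eta n$ have $\mu$-measure at most $e^{-\eta n}\mu\{|z|\le L\}$. Apply the Borel–Cantelli lemma for rational $L$ and $\eta$. Since $g$ is bounded along bounded trajectories, almost all of these satisfy $\limsup t^{-1}\int_0^tg\le0$. Now use (3.3) and (3.9). ∎

For a sum of Gaussian spots, $\Delta C$ can be negative only within distance one of a center. Under (2.3), almost every bounded trajectory therefore has its sensor segment in contact with these discs for a positive fraction of the time.

## 4. Diffusive Landscapes

We now restrict to a free region, where $g\ge0$. Let $Z_R(t)$ be the set of states whose trajectories remain in $\widehat\Omega\cap\{|z|\le R\}$ during $[0,t]$. By Theorem 3.1, the density of $\mu$ lies between two positive constants on $Z_R(0)$.

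**Theorem 4.1 (no false traps).** *Let $0<\phi<\pi/2$ and let $\Omega$ be a free region. For all $R,t>0$,*

$$\mu(Z_R(t))\le\mu(Z_R(0))\,\exp\Big(-\frac{2(1-\varepsilon)\,l\cos\phi}{R^2}\,(t-4R)\Big). \tag{4.1}$$

*For almost every state in $\widehat\Omega$, either the sensor segment touches the target in finite time or $|z(t)|\to\infty$.*

*Proof.* We have $\Phi_tZ_R(t)\subset Z_R(0)$. So (4.1) follows from (3.2), (3.4) and (3.9).

For the second claim we use a form of Rantzer's argument [15]. The map $\Phi_t$ is a diffeomorphism from $\{\tau>t\}$ onto $\{\tau_->t\}$. For measurable $f,h\ge0$, formula (3.2) and Tonelli's theorem give

$$\begin{aligned}
&\int_{\widehat\Omega}f(q)\int_0^{\tau(q)}h(\Phi_tq)\,dt\,d\mu\\
&\qquad=\int_{\widehat\Omega}h(q)\int_0^{\tau_-(q)}f(\Phi_{-t}q)\,e^{-\int_0^tg(\Phi_{-t'}q)\,dt'}\,dt\,d\mu .
\end{aligned} \tag{4.2}$$

When $f=g$, the inner integral on the right is at most one. Hence

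$$\int_{\widehat\Omega}g(q)\int_0^{\tau(q)}h(\Phi_tq)\,dt\,d\mu\le\int_{\widehat\Omega}h\,d\mu . \tag{4.3}$$

Take $h$ to be the indicator of $\{|z|\le n\}$, for $n=1,2,\dots$. Outside a null set, every state with $g>0$ then spends only a finite time in each disc before time $\tau$. The flow preserves null sets, so almost every trajectory avoids this exceptional set at all rational times.

Consider such a trajectory with $\tau=\infty$. If $g>0$ at some rational time, it spends a finite time in each disc. Since its speed is one, $|z(t)|\to\infty$. Otherwise $g$ vanishes along the whole trajectory. By (3.4) the path is then a straight line, and again $|z(t)|\to\infty$. ∎

Thus no cycle, torus or chaotic set that is compact in $\widehat\Omega$ can attract a set of positive measure. The time scale in (4.1) is $R^2/(l\cos\phi)$. The number and arrangement of the sources enter the rate only through $\varepsilon$.

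## 5. Multiple Sources

The remaining way to fail is to escape. Whether this happens depends on the far field.

### 5.1. Two thresholds

Suppose that the target is compact and that, for some $A>0$,

$$\nabla C(z)=-A\,\frac{z}{|z|^2}+O(|z|^{-2})\qquad\text{as }|z|\to\infty . \tag{5.1}$$

The relevant dimensionless number is

$$\Lambda=2\beta\,l\sin\phi\;A .$$

**Theorem 5.1.** *Let $0<\phi<\pi/2$, let $\Omega$ be a free region with compact complement, and assume (5.1).*

1. *If $\Lambda>1$, then $\tau<\infty$ for almost every state in $\widehat\Omega$.*
2. *If $\Lambda\le1$, then a nonempty open set of states escapes without touching the target.*
3. *Suppose also that $\Delta C=O(|z|^{-2})$ and that $g$ has a positive lower bound on each bounded subset of $\widehat\Omega$. For all large $R$, the mean of $\tau$ over initial states uniformly distributed in $Z_R(0)$ is finite if and only if $\Lambda>2$.*

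*Proof.* As in [17], write $z=r(\cos\psi,\sin\psi)$ and $\xi=\theta-\psi$. Integrating (5.1) along rays gives $C=-A\log r+O(1)$. By Theorem 3.1, $e^w$ is comparable to $r^{-\Lambda}$ for large $r$. Moreover,

$$\lambda=\beta\int_{-b}^b\nabla C(P_s)\cdot N\,ds=\frac{\Lambda\sin\xi}{r}+O(r^{-2}).$$

So there are constants $c$ and $r_0$ such that, for $r\ge r_0$,

$$\dot r=\cos\xi,\qquad \Big|\dot\xi-(\Lambda-1)\frac{\sin\xi}{r}\Big|\le\frac{c}{r^2}. \tag{5.2}$$

Enlarge $r_0$ so that $2c/r_0<\pi/6$, and so that all states with $r\ge r_0$ lie in $\widehat\Omega$ and have $\nabla C(M)\ne0$.

*Part 1.* When $\Lambda>1$, the function $h=(1+|z|)^{-1}$ is $\mu$-integrable. Since $|z(t)|\le|z(0)|+t$, its time integral diverges along any trajectory with $\tau=\infty$. By (4.3), the set $\{\tau=\infty,\ g>0\}$ is null.

If $g=0$, then $\mathcal E=0$, and so $u'(0)=2\beta\nabla C(M)\cdot N=0$. For $r>r_0$ this leaves at most two headings for each $M$. The change of variables $(z,\theta)\mapsto(M,\theta)$ preserves volume, so $\{g=0,\ r>r_0\}$ is null. Therefore $\{\tau=\infty,\ r>r_0\}$ is null. By Theorem 4.1, almost every state with $\tau=\infty$ enters this null set at an integer time. Hence $\{\tau=\infty\}$ is null.

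*Part 2.* Start with $r>r_0$ and $|\xi|<\pi/6$. While $|\xi|\le\pi/3$, equation (5.2) gives $\dot r\ge1/2$ and $\frac{d}{dt}|\xi|\le c/r^2$. Thus $|\xi|$ increases by at most $2c/r_0$ and never reaches $\pi/3$. The trajectory escapes.

*Part 3.* If $\Lambda>2$, then $\mu(\widehat\Omega)<\infty$. Taking $h=1$ in (4.3) gives $\int\tau g\,d\mu<\infty$, and the lower bound on $g$ shows that the mean is finite. If $\Lambda\le1$, the mean is infinite by Part 2.

Let $1<\Lambda\le2$ and $R\ge r_0+1$. Run a state with $r>r_0+1$ and $|\xi|<\pi/6$ backward in time. The argument of Part 2, with time reversed, shows that $|\xi|<\pi/3$ until $r$ has decreased to $r_0$. The trajectory spends at least unit time in $r_0\le r\le r_0+1$.

By (5.1), $\mathcal E=O(r^{-2})$, and so (3.3) gives $g=O(r^{-2})$. The integral of $g$ along this backward path is therefore at most a fixed constant $c'$. Now (4.2), with $h=1$ and $f$ the indicator of $Z_R(0)$, gives

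$$\int_{Z_R(0)}\tau\,d\mu\ge e^{-c'}\mu\{r>r_0+1,\ |\xi|<\pi/6\}=\infty .\qquad ∎$$

### 5.2. Odors and lamps

Let the sources be described by a finite positive measure $m\ne0$ with compact support $S$. We consider two landscapes.

- **(a)** Steady diffusion in the plane without decay: $C(z)=-\int\log|z-\zeta|\,dm(\zeta)$, up to an additive constant. Here we put $A=m(S)$.
- **(b)** Logarithmic sensing of a power law: $C=\log I$, with $I(z)=\int|z-\zeta|^{-\alpha}dm(\zeta)$ and $\alpha>0$. Here we put $A=\alpha$.

In (b), $\alpha=1$ describes sources on the ground diffusing into still air, and $\alpha=2$ describes lamps.

**Corollary 5.2.** *In either landscape, let $0<\phi<\pi/2$ and fix*

$$d>d_*:=\frac{2\Lambda\,(l^2+\nu^2)}{l\sin2\phi}.$$

*Almost every trajectory brings its sensor segment within distance $d$ of $S$ if and only if $\Lambda>1$.*

*Suppose further that $S$ is finite, that $m$ has no line of mirror symmetry in case (a), and that $S$ has at least two points in case (b). Then the mean search time from a large disc is finite if and only if $\Lambda>2$.*

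*Proof.* In both cases, off $S$,

$$\nabla C(z)=-A\,\Big\langle\frac{z-\zeta}{|z-\zeta|^2}\Big\rangle ,$$

where the brackets denote an average over $\zeta\in S$. The probability measure is $dm/m(S)$ in (a) and $|z-\zeta|^{-\alpha}dm/I$ in (b). This gives (5.1) and $|\nabla C|\le A/\operatorname{dist}(z,S)$.

In (a), $\Delta C=0$. In (b), the identity $\Delta r^{-\alpha}=\alpha^2r^{-\alpha-2}$ gives

$$\Delta C=\alpha^2\Big(\Big\langle\frac1{|z-\zeta|^2}\Big\rangle-\Big|\Big\langle\frac{z-\zeta}{|z-\zeta|^2}\Big\rangle\Big|^2\Big).$$

This is a multiple of a variance. It is nonnegative and $O(|z|^{-2})$, and it is positive when $S$ has at least two points. Thus $\Omega=\{\operatorname{dist}(z,S)>d\}$ is a free region with $\varepsilon=d_*/d$. The first claim follows from Theorem 5.1.

For the second claim it is enough to show that $g>0$ on $\widehat\Omega$ for every $d>d_*$. The lower bound then follows by compactness after decreasing $d$ slightly. In (b), positivity follows from (3.3). In (a), suppose $g=0$. Then $u'=v=0$ on the sensor segment. So the difference between $C$ and its reflection in the body axis has zero gradient on a segment. This difference is harmonic off a finite set, and hence is constant. Then $m$ is mirror symmetric, contrary to assumption. ∎

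For the model of [17], $d_*=2\Lambda l/\sin2\phi$. With $\phi=\pi/4$ and $\Lambda$ just above one, the guaranteed distance is just over two sensor lengths, however the sources are arranged.

For vehicle 2b among inverse-square lamps, $\Lambda=2b/\nu$ and $d_*=2(l^2+\nu^2)/(\nu\cos\phi)$. Neither depends on the number or brightness of the lamps. The vehicle almost surely comes within $d$ of a lamp exactly when its sensor separation exceeds half its wheel separation. With finitely many lamps, at least two, the mean path length is finite exactly when the sensors are farther apart than the wheels.

## 6. Dependence on the Hypotheses

In this section $H(\lambda)=\lambda$. The first two examples use the radial reduction of [17]. For $C=\Psi(r^2)$ it reads

$$\dot r=\cos\xi,\qquad\dot\xi=\lambda(r,\xi)-\frac{\sin\xi}{r}.$$

Put $\rho_\pm=r^2+l^2\pm2br$ and $\lambda_0(r)=\lambda(r,\pi/2)=\beta[\Psi(\rho_-)-\Psi(\rho_+)]$. A circular orbit exists when $r\lambda_0=1$. Its linearization has

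$$\mathrm{Tr}=2a\beta r\,[\Psi'(\rho_+)-\Psi'(\rho_-)],\qquad \mathrm{Det}=\frac1r\frac{d}{dr}(r\lambda_0). \tag{6.1}$$

### 6.1. Sensor angle

Take one diffusing source, $C=-\log r$. Then

$$r\lambda_0=\beta r\operatorname{artanh}\frac{2br}{r^2+l^2}=2\beta b\Big[1-\frac{l^2-\tfrac43b^2}{r^2}+O(r^{-4})\Big],\qquad \mathrm{Tr}=\frac{4ab\beta r^2}{\rho_+\rho_-}.$$

The expansion is a convergent series in $r^{-2}$, so it may be differentiated. Given a large radius $r$, choose $\beta$ so that $r\lambda_0=1$. If $\sin^2\phi<3/4$, then $\Lambda$ is slightly above one and $\mathrm{Det}>0$. The trace is $(2a+o(1))/r^2$.

For $2\pi/3<\phi<\pi$, the circle is asymptotically stable. Rear sensors can therefore be trapped arbitrarily far from the source, where $\beta l^2|\nabla C|$ is arbitrarily small.

For $0<\phi<\pi/3$, the circle repels. So "almost every" cannot be replaced by "every" in Theorems 4.1 and 5.1. Also, take a thin backward-invariant tube around the circle. Its image under $\Phi_{-t}$ consists of states that stay in the tube for time $t$. The volume of this image decays at a rate as close to $\mathrm{Tr}$ as we wish. Since $\varepsilon\to0$ near the circle as $r\to\infty$, the factor $2$ in the exponent of (4.1) cannot be increased.

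### 6.2. Saturation and wind

Suppose $\Psi$ is smooth with $\Psi'(1)<0$ and $\Psi''(1)<0$. Fix $\phi\in(0,\pi/2)$, take $l$ small, and choose $\beta$ so that $\lambda_0(1)=1$. Then $\beta$ is of order $1/l$, so (2.3) holds near the unit circle. By (6.1),

$$\mathrm{Tr}<0,\qquad \mathrm{Det}=-8\beta b\,[\Psi'(1)+\Psi''(1)+O(l)]>0 .$$

The unit circle is thus a stable orbit.

Now let the receptors report $C=\sigma(c)$, where $c$ is the true concentration and $\sigma$ is smooth with $\sigma'>0$. If $\sigma$ is convex, then $C$ is subharmonic whenever $c$ is, and Theorem 4.1 applies under (2.3). Suppose instead that $\sigma''(c_0)<0$ at some level $c_0$. For the diffusing source $c=c_0-A\log r$,

$$\Psi'(1)=-\tfrac12A\sigma'(c_0),\qquad\Psi''(1)=\tfrac14A^2\sigma''(c_0)+\tfrac12A\sigma'(c_0).$$

Both are negative for large $A$, so there is a false trap. Convexity is therefore the exact condition for such a response to exclude false traps in all diffusive landscapes satisfying (2.3). In particular, Michaelis–Menten saturation, which was expected in [17] to leave the qualitative picture unchanged, can create a trap in a diffusive landscape.

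Wind can do the same. The field $C=c_0-r^4$ solves $\Delta C=\mathbf u\cdot\nabla C$ for the incompressible outflow $\mathbf u=4z/|z|^2$, and it has $\Psi'(1)=\Psi''(1)=-2$.

### 6.3. Sensitivity

The maximum principle might suggest that no bound on the gradient is needed. This is false.

**Proposition 6.1.** *For every $L>0$ there are parameters $l,\beta>0$ and $\phi\in(0,\pi/2)$, and a landscape harmonic on $\mathbb R^2\setminus\{0\}$, for which (2.1) with $H(\lambda)=\lambda$ has an attracting periodic orbit in $\{|z|>Ll\}$.*

*Proof.* Fix $a=1$ and $\beta=1/(2b)$. As $b\to0$, the vector field converges in $C^1$ on compact sets to

$$\dot z=T,\qquad\dot\theta=\kappa=\nabla C(M)\cdot N,\qquad M=z+T. \tag{6.2}$$

Hyperbolic attracting cycles persist under $C^1$ perturbation, so it is enough to treat (6.2). We will prescribe the two components of the gradient, $p=\nabla C(M)\cdot T$ and $\kappa$, along an orbit. Brackets denote averages over a period.

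*Step 1: a neutrally stable straight path.* Let

$$p_0(t)=\gamma\,[\cos(2\pi t/t_0)-\cos(4\pi t/t_0)],\qquad\gamma>0 .$$

Then $\langle p_0\rangle=0$ and $\langle p_0^3\rangle=-3\gamma^3/4$. Consider

$$\dot x_2=\vartheta,\qquad\dot\vartheta=-\dot p_0\,(x_2+\vartheta)-p_0\vartheta . \tag{6.3}$$

With $Y=e^{p_0}(x_2+\vartheta)$, this becomes

$$\dot Y=(1-p_0)Y-e^{p_0}(1-p_0)x_2,\qquad\dot x_2=e^{-p_0}Y-x_2 .$$

The averaged coefficient matrix $B$ is independent of $t_0$. It has trace zero and

$$\det B=\langle e^{p_0}(1-p_0)\rangle\langle e^{-p_0}\rangle-1=-\tfrac12\langle p_0^3\rangle+O(\gamma^4).$$

Fix $\gamma$ small enough that $\det B>0$. The monodromy over one period is $\mathrm{Id}+t_0B+O(t_0^2)$, so its eigenvalues are not real for small $t_0$. Fix such a $t_0$, small enough also that $2+p_0+\dot p_0$ is negative somewhere. We can then choose a positive trigonometric polynomial $k$ of period $t_0$, concentrated near such a point, with

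$$\int_0^{t_0}k\,dt=2\pi,\qquad\int_0^{t_0}k^2\,(2+p_0+\dot p_0)\,dt<0 . \tag{6.4}$$

*Step 2: the orbit and the landscape.* For a large integer $n$, put $\kappa=k/n$ and $p=p_0-\langle\kappa^2\rangle$. Identify the plane with $\mathbb C$. Let $z(t)$ be a unit-speed curve with curvature $\kappa$ and $\theta(0)=0$. Advancing time by $t_0$ rotates this curve through $2\pi/n$ about a point, which we take as origin. So the curve closes after time $nt_0$.

With $\omega=2\pi/(nt_0)$, we have

$$\dot M=(1+i\kappa)e^{i\theta}=e^{i\omega t}\,(1+O(1/n)).$$

The relation $(e^{i\omega t_0}-1)M(t)=\int_t^{t+t_0}\dot M$ then gives $M=e^{i\omega t}(1+O(1/n))/(i\omega)$. Hence $\arg M$ increases strictly, through a total of $2\pi$. So $M$ traces a simple closed analytic curve at distance of order $n$ from the origin.

The prescription $G(M(t))=(p-i\kappa)e^{-i\theta}$ is real analytic on this curve. It therefore extends to a holomorphic function $G$ on an annular neighborhood. Moreover,

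$$\operatorname{Re}\oint G\,dM=\int_0^{nt_0}(p+\kappa^2)\,dt=0 .$$

Thus $C=\operatorname{Re}\int G$ is single valued and harmonic there, and $\nabla C(M)=pT+\kappa N$. Our curve is a periodic orbit of (6.2).

*Step 3: stability.* Let subscripts $T,N$ denote components of the Hessian at $M$. Differentiating along the orbit gives

$$\dot p=C_{TT}+\kappa C_{TN}+\kappa^2,\qquad\dot\kappa=C_{TN}+\kappa C_{NN}-\kappa p,\qquad C_{TT}=-C_{NN}. \tag{6.5}$$

A displacement $x_1T+x_2N$ with heading change $\vartheta$ obeys

$$\dot x_1=\kappa x_2,\qquad\dot x_2=\vartheta-\kappa x_1,\qquad\dot\vartheta=C_{TN}x_1+C_{NN}(x_2+\vartheta)-p\vartheta .$$

This system has period $t_0$. The solution $(1,0,\kappa)$ gives it the multiplier $1$. As $n\to\infty$, (6.5) shows that $C_{TN}\to0$ and $C_{NN}\to-\dot p_0$. The system tends to $\dot x_1=0$ together with (6.3). For large $n$, its other two multipliers are therefore complex conjugates.

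Their product is the exponential of the integral of the trace. By (6.5), the trace is

$$C_{NN}-p=\frac{\kappa\dot\kappa+\kappa^2-p-\dot p}{1+\kappa^2}.$$

Using $\langle p\rangle=-\langle\kappa^2\rangle$, we find

$$\int_0^{t_0}(C_{NN}-p)\,dt=\frac1{n^2}\int_0^{t_0}k^2\,(2+p_0+\dot p_0)\,dt+O(n^{-4}).$$

By (6.4) this is negative for large $n$, so both multipliers lie inside the unit circle. The nontrivial multipliers of the full orbit are their $n$th powers. The orbit is thus hyperbolic and attracting.

By Runge's theorem, $G$ can be approximated uniformly near the curve by Laurent polynomials. A small change in the coefficient of $1/z$ keeps $\oint G$ unchanged. The real parts of their primitives are harmonic on $\mathbb R^2\setminus\{0\}$, and the orbit persists for a close enough approximation. Taking $n$ large, and then $b$ small, completes the proof. ∎

The singularity in this example is a multipole rather than a positive source. The example shows that Theorem 4.1 needs some bound on the gradient. It does not show that $d_*$ is optimal.

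## 7. Discussion

The volume balance (3.3) connects several observations in [17]. As $l\to0$ with $\beta b$ fixed and $\nu=0$, its right side vanishes and $\mu$ becomes $e^{2\beta bC}dx\,dy\,d\theta$. The short-sensor limit therefore preserves volume in every landscape. This agrees with the integrable approximations of [17] and with the light rays of [16]. For forward sensors of finite length, two effects appear. Turning expands volume, and a negative Laplacian between the sensors contracts it. In a diffusive landscape the second effect is absent away from the sources, and so, under (2.3), nothing there can attract.

The results have clear limits. The guarantee is contact with a target, which must contain the points where (2.3) fails. We do not describe the motion inside it. The chaotic simulations in [17] violate (2.3) near the spots, so they are neither proved nor contradicted here. The logarithmic tail in Section 5 requires an odor that does not decay. With decay, Theorem 4.1 still holds, but we make no claim about escape. We also do not know the best constant in (2.3), or whether the approach distance must grow with $\Lambda$ for positive sources.

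Real plumes are carried by wind and fluctuate in time [8, 9, 10], and they need not be subharmonic. For a steady mean plume, (3.3) remains valid, and under (2.3) every bounded attractor must bring the sensor segment into the set where $\Delta C<0$. It is open whether a single source in a uniform wind can hold an animal there without being found.
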